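# THE NUMBER AND DIVERSITY OF ℓ_p LOCAL MINIMA FOR COMPLEX DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing an ℓ_p diversity measure with $0<p<1$ is a standard way to select a few columns of an $N\times M$ dictionary. With real data, every local minimum uses at most $N$ columns, and a generic problem has exactly $\binom MN$ local minima. Many applications, however, are complex-valued. How many columns does a local minimum use then, and how many local minima are there? We study these questions for Gaussian dictionaries in two regimes. First, when $M$ is close to $N$, we show that even the global minimum has only a small fraction of the $M-N$ zeros that the real theory predicts. It follows that among the supports of local minima, the proportion of size $N$ is asymptotically $\max(2-M/N,0)$. Next, when $M/N\to\infty$ and $\log M=o(N)$, we show that the largest number of nonzeros in a local minimum is $(\beta+o(1))N$, where $\beta=2(2-p)/(1+\sqrt{1-p})^2$. Almost all local minima have this many, and their number is $\binom MN^{\beta+o(1)}$.

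## 1. INTRODUCTION

Basis selection is the task of explaining a signal $t$ with a few columns of an overcomplete $N\times M$ dictionary $\Phi$. A common approach [1, 2] is to apply a descent method such as FOCUSS to

$$\min_w\; d_p(w)\triangleq\sum_{j=1}^M|w_j|^p\qquad\text{s.t. } t=\Phi w, \tag{1}$$

with $0<p<1$. Such a method can stop at any local minimum. The outcome is judged by its *diversity* $d_0(w)$, the number of nonzero entries, and is called *sparse* if $d_0(w)\le N$.

For real data the local minima are well understood. All of them are sparse [2], and Wipf and Rao [3] proved the converse for dictionaries in which any $N$ columns are independent. This allowed them to count the local minima of a random problem exactly, and to show that every suboptimal one has diversity $N$. For a signal independent of $\Phi$, the count is $\binom MN$.

In beamforming and channel estimation, two of the applications behind that work, $\Phi$, $t$ and $w$ are naturally complex. The real theory then breaks down, because $|w_j|^p$ curves downward along a ray from the origin but upward across it. A complex minimum ℓ_1-norm solution can have more than $N$ nonzeros [4]. Vincent [5] studied the complex problem with $p<1$ and $M=N+1$, where local minima with no zero entry already occur. In the other direction, a count of real equations, in the manner of [6], limits the diversity to $2N$. We know of no result that locates the diversity between $N$ and $2N$, or that counts the complex local minima. Probabilistic studies of ℓ_p minimization such as [7, 8] treat real dictionaries and ask when a sparse generating vector is recovered.

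We will address both questions for Gaussian dictionaries. First, at low redundancy, we show that the global minimum is not sparse, and that sparse solutions become a vanishing minority of the local minima once $M\ge2N$.

Secondly, at high redundancy, we show that both questions are answered by one constant,

$$\beta\triangleq\frac{2(2-p)}{(1+\sqrt{1-p})^2}=1+\left(\frac{1-\sqrt{1-p}}{1+\sqrt{1-p}}\right)^2 . \tag{2}$$

Asymptotically, the diversity $N$ of the real theory becomes $\beta N$, and the count $\binom MN$ becomes $\binom MN^\beta$.

From here on all data are complex and $p\in(0,1)$ is fixed. We write $\mathcal L$ for the number of local minima of (1) and $\mathcal S\le\mathcal L$ for the number of distinct supports among them. In the real case these two numbers coincide. All proofs are in the Appendix.

## 2. PERFORMANCE ANALYSIS WITH ARBITRARY DICTIONARIES

We begin with a test for local minimality. For a feasible $w$ with support $B$, let $\Phi_B$ contain the columns $\phi_j$ with $j\in B$. Put $u_j=w_j/|w_j|$ and $\omega_j=|w_j|^{p-2}$, and define

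$$Q_w(h)\triangleq\sum_{j\in B}\omega_j\left[(\operatorname{Im}\bar u_jh_j)^2-(1-p)(\operatorname{Re}\bar u_jh_j)^2\right]. \tag{3}$$

We call $w$ *stationary* if the vector $(\omega_jw_j)_{j\in B}$ is orthogonal to $\operatorname{Null}(\Phi_B)$.

**Lemma 1** *(a) The vector $w$ is a local minimum for $\Phi$ if and only if $w_B$ is a local minimum for $\Phi_B$. (b) A local minimum is stationary and has $Q_w\ge0$ on $\operatorname{Null}(\Phi_B)$. A stationary $w$ with $Q_w$ positive definite there is a local minimum.*

By (a), every solution with independent columns is still a local minimum, and adding columns to a dictionary never destroys one. The new feature is the positive term in (3), which is absent for real data. How far can it raise the diversity? In the worst case, the count of real equations is off by just one.

**Lemma 2** *Every local minimum has $d_0(w)\le2N-1$. For every $N$ and $p$, equality occurs for a partial Fourier dictionary.*

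This bound does not depend on $p$. The Gaussian answer does.

## 3. PERFORMANCE ANALYSIS WITH GAUSSIAN DICTIONARIES

Let $\Phi$ have iid circular complex Gaussian entries of unit variance. Unless stated otherwise, $t\ne0$ is fixed, or independent of $\Phi$. Almost surely there are then exactly $\binom MN$ sparse solutions, each of diversity $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### 3.1. Low Redundancy

A sparse solution has $M-N$ zeros. One might hope that only poor local minima fall short of this, but the best one does too.

**Theorem 1** *There is a $\gamma_0=\gamma_0(p)>0$ such that if $r=M-N$ satisfies $1\le r\le\gamma_0M$, then w.h.p. every global minimum of (1) has at most $r(r/M)^{p/4}$ zero entries.*

In particular, for $r<M^{p/(4+p)}$ the global minimum has no zeros at all, a behavior usually associated with $p>1$ [9]. Applying Theorem 1 to subdictionaries reveals a transition at $M=2N$.

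**Corollary 1** *If $M/N\to\Lambda\in[1,\infty)$, then*

$$\binom MN\Big/\mathcal S\;\longrightarrow\;\max(2-\Lambda,\,0)\quad\text{in probability}. \tag{4}$$

*If $\Lambda>2$, there is a $c>0$ such that $\mathcal L\ge\mathcal S\ge e^{cN}\binom MN$ w.h.p.*

### 3.2. High Redundancy

To see where $\beta$ comes from, suppose that $w$ has $n$ nonzero entries, all equal to one. Then $Q_w\ge0$ says that $|\sum h_j^2|\le\frac p{2-p}\|h\|^2$ on the null space. On a random subspace of relative dimension $\gamma=1-N/n<1/2$, the maximum of $|\sum h_j^2|/\|h\|^2$ is close to $2\sqrt{\gamma(1-\gamma)}$. The two quantities agree when $n=\beta N$.

This calculation leaves two gaps. A local minimum may adapt its support, phases and moduli to $\Phi$, and so might exceed $\beta N$. Conversely, a prescribed signal might admit no suitable solution with nearly equal moduli. The next two theorems close these gaps.

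**Theorem 2** *For every $\varepsilon>0$ there is a $c>0$ such that, for large $N$ and $M\le e^{cN}$, the following holds with probability at least $1-e^{-cN^2}$. Simultaneously for all $t\in\mathbb C^N$, every local minimum has $d_0(w)\le(\beta+\varepsilon)N$.*

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is a $C$ such that if $M\ge CN$, then w.h.p. at least $(M/(CN))^{(\beta-\varepsilon)N}$ local minima, with distinct supports, have $d_0(w)\ge(\beta-\varepsilon)N$.*

To finish the count, we must also limit the number of minima that share a support.

**Lemma 3** *Let $n\ge N\ge2$. The expected number of local minima with a given support of size $n$ is at most $(1+2n^2)\,(8/(1-p))^n$.*

**Corollary 2** *Let $M/N\to\infty$ and $\log M=o(N)$, and fix $\varepsilon\in(0,1)$. Then w.h.p.*

$$\binom MN^{\beta-\varepsilon}\le\mathcal S\le\mathcal L\le\binom MN^{\beta+\varepsilon}, \tag{5}$$

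*no local minimum has diversity above $(\beta+\varepsilon)N$, and the fraction with diversity below $(\beta-\varepsilon)N$ is at most $\binom MN^{-\varepsilon/2}$.*

| $p$ | $\to0$ | 0.5 | 0.75 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|---|
| $\beta$ | 1 | 1.029 | 1.111 | 1.270 | 1.669 | 2 |

**Table 1.** *Values of $\beta$.* For real dictionaries the corresponding constant is 1 for every $p$.

Now suppose, as in [3], that $t=\Phi w_0$, where $w_0$ is independent of $\Phi$ and has $0<D_0<N$ nonzeros. Theorem 2 applies unchanged. Theorem 3 applies to the $M-D_0$ unused columns, and by Lemma 1 their minima are also minima for $\Phi$. In the regime of Corollary 2, the largest diversity is therefore still $(\beta+o(1))N$, and $\mathcal S$ is still $\binom MN^{\beta+o(1)}$.

## 4. CONCLUSIONS

The identification of ℓ_p local minima with sparse solutions fails for complex Gaussian dictionaries at every $p\in(0,1)$. At low redundancy it fails for the global minimum. At high redundancy it fails for almost every local minimum, and (2) gives the exact extent of the failure. Since $\beta-1\sim p^2/16$ as $p\to0$, a small $p$ nearly restores the real picture, which is a reason to prefer small $p$ that has no counterpart for real data.

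Our counts weight all minima equally and do not say which one a particular algorithm reaches. The exact largest diversity at a fixed ratio $M/N$ also remains to be found.

## 5. APPENDIX

Below, $c$ and $C$ are positive constants that may change from line to line. In the probabilistic arguments they do not depend on $N$ or $M$. Unmarked norms are Euclidean or operator norms. By unitary invariance and homogeneity, a fixed $t\ne0$ may be replaced by any nonzero multiple of $e_1$ when $\Phi$ is Gaussian.

We will use the inequality

$$|1+z|^p\ge1+p\operatorname{Re}z-(1-p)(\operatorname{Re}z)^2,\qquad z\in\mathbb C. \tag{6}$$

With $v=1+\operatorname{Re}z$, the right side equals $v[1-(1-p)(v-1)]$. This is nonpositive for $v\le0$, and it is at most $v^p$ for $v>0$ by convexity of $v^{p-1}$.

**Proof of Lemma 1:** One direction of (a) is immediate. For the other, let $w'$ be feasible and close to $w$, and let $v$ be its restriction to $B^c$. Since $\Phi_{B^c}v$ lies in the range of $\Phi_B$, the vector $w''=w'_B+\Phi_B^{+}\Phi_{B^c}v$ is feasible for $\Phi_B$. It is close to $w_B$, near which $d_p$ is Lipschitz. Hence

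$$d_p(w')\ge d_p(w'')-C\|v\|+\|v\|^p\ge d_p(w)$$

for small $v$. Part (b) follows from the expansion

$$d_p(w_B+h)=d_p(w)+p\operatorname{Re}\sum_j\omega_j\bar w_jh_j+\tfrac p2Q_w(h)+O(\|h\|^3).\qquad■$$

**Proof of Lemma 2:** Let $w\ne0$ be a local minimum. Stationarity gives a $\lambda\ne0$ with $\omega_jw_j=\phi_j^*\lambda$ for $j\in B$. The vectors $w_j\phi_j$ therefore lie in $\{v:\operatorname{Im}\lambda^*v=0\}$, a real space of dimension $2N-1$. If $|B|\ge2N$, there is a real $x\ne0$ with $\sum x_jw_j\phi_j=0$. Then $h_j=x_jw_j$ is a null vector with $Q_w(h)<0$, a contradiction.

For equality, take $M=2N-1$ and $\Phi_{kj}=e^{2\pi\mathrm ikj/M}$ for $0\le k<N$. Let $w=\mathbf 1$, the all-ones vector, and $t=\Phi\mathbf 1$. The null space is spanned by the vectors $(e^{2\pi\mathrm ilj/M})_j$ with $1\le l<N$. Every null vector thus has $\sum h_j=\sum h_j^2=0$. So $w$ is stationary and $Q_w(h)=\frac p2\|h\|^2$. ■

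**Proof of Theorem 1:** Put $\gamma=r/M$ and $t=e_1$. In this proof constants depend only on $p$, and $\gamma_0$ is taken sufficiently small. The null space $V$ of the last $N-1$ rows of $\Phi$ is uniformly distributed, of dimension $r+1$. The feasible set is $\{w\in V:a^*w=1\}$, where $a$, given $V$, is standard Gaussian in $V$.

*Step 1: $d_p$ is smooth on $V$ at a suitable scale.* Let $\zeta=(\gamma\log^2(1/\gamma))^{1/(2-p)}$. We claim that w.h.p., for all $w,h\in V$ with $\|h\|=\zeta\|w\|$,

$$d_p(h)\le C\zeta^pd_p(w),\qquad d_p(w+h)+d_p(w-h)\le(2+C\zeta^2)\,d_p(w). \tag{7}$$

Represent $V$ as the range of an $M\times(r+1)$ Gaussian matrix $X$. Its singular values lie in $[\sqrt M/2,2\sqrt M]$ w.h.p. Let $u_0^2=\gamma\log(1/\gamma)$, and let $u$ range over the numbers $2^ku_0\le1$, $k\ge0$. W.h.p., for all these $u$:

(i) for every unit vector $v$, at most $34Mu^2$ entries of $Xv$ have modulus at most $u$;

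(ii) every submatrix of $X$ with at most $34Mu^2$ rows has squared norm at most $CMu^2\log(e/u)$.

For (i), take a $u^2$-net of the unit sphere, of size at most $(3/u^2)^{2r+2}\le e^{4Mu^2}$. At a net point, the number of entries of modulus at most $2u$ is binomial with mean at most $4Mu^2$. It exceeds $30Mu^2$ with probability at most $e^{-20Mu^2}$. Moving from the nearest net point to $v$ changes at most $4Mu^2$ entries by more than $u$.

For (ii), apply the Gaussian bound $\mathrm P(\|X_I\|>C(\sqrt{|I|}+\sqrt r+x))\le e^{-x^2}$ to the at most $\exp(CMu^2\log(e/u))$ row sets $I$. The failure probabilities sum to $O(e^{-Mu_0^2})$, and $Mu_0^2\ge\log M$.

Now scale so that $w=Xv$ with $\|v\|=1$. Then $h=Xv'$ with $\|v'\|\le4\zeta$. Property (i) gives $d_p(w)\ge cM$, and Hölder's inequality gives $d_p(h)\le CM\zeta^p$. By concavity,

$$|w_j+h_j|^p+|w_j-h_j|^p\le2(|w_j|^2+|h_j|^2)^{p/2}\le2|w_j|^p+2\min\left(|h_j|^p,\,|w_j|^{p-2}|h_j|^2\right).$$

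We sum the last term using (i) and (ii). Entries with $|w_j|\le u_0$ contribute at most $CMu_0^2\log(e/u_0)\,\zeta^p\le CM\zeta^2$, again by Hölder's inequality. Entries with $u/2<|w_j|\le u$ contribute at most $CM\zeta^2u^p\log(e/u)$, and these bounds sum over $u$ to at most $CM\zeta^2$. Entries with $|w_j|>1/2$ contribute at most $CM\zeta^2$. This proves (7).

*Step 2: zeros are unlikely.* Fix $V$ satisfying (7) and a set $J$ of $m\le r$ indices. Almost surely $V_J=\{w\in V:w_J=0\}$ has codimension $m$ in $V$. Write $a=a_1+a_2$ with $a_1\in V_J$ and $a_2\perp V_J$. Condition on $a_1$, and fix a minimizer $w$ of $d_p$ on $\{w\in V_J:a_1^*w=1\}$. If some global minimum vanishes on $J$, then $w$ is a global minimum, so

$$d_p(x)\ge|a^*x|^p\,d_p(w)\quad\text{for all }x\in V. \tag{8}$$

Suppose that (8) holds for two values $a_2\ne a_2'$. Let $h$ be the positive multiple of $a_2-a_2'$ with norm $\zeta\|w\|$. Taking $x=h$ and using (7) gives $|a_2^*h|,|a_2'^*h|\le C\zeta$. Taking $x=w\pm h$ gives

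$$|1+a_2^*h|^p+|1-a_2'^*h|^p\le2+C\zeta^2 .$$

By (6), $p\,\zeta\|w\|\,\|a_2-a_2'\|\le C\zeta^2$. Since $1\le\|a_1\|\|w\|$, all values of $a_2$ satisfying (8) lie in a ball of radius $C\zeta\|a_1\|$.

A ball of radius $R$ in $\mathbb C^m$ has Gaussian measure at most $R^{2m}/m!$, and $\mathrm E\|a_1\|^{2m}=r!/(r-m)!$. Summing over $J$, the probability that some global minimum has at least $m$ zeros is at most

$$\binom Mm\binom rm(C\zeta)^{2m}\le\left(\frac{CMr\zeta^2}{m^2}\right)^m .$$

Take $m=\lfloor r\gamma^{p/4}\rfloor+1$. The base is then at most $C\zeta^2\gamma^{-1-p/2}\le\gamma^{p^2/4}$, because $\frac2{2-p}-1-\frac p2>\frac{p^2}4$. The bound tends to zero, since either $\gamma\le M^{-1/2}$ or $m\ge M^{3/8}$. ■

**Proof of Corollary 1:** Fix $r\ge1$. By Theorem 1 and Lemma 1, a given set of $N+r$ columns is w.h.p. the support of a local minimum. By Markov's inequality, so are all but a vanishing fraction of such sets. The ratio $\binom M{N+r}/\binom MN$ is at most $(M/N-1)^r$ and tends to $(\Lambda-1)^r$. Summing over $r\ge0$ proves (4), the sum being divergent when $\Lambda\ge2$.

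For the last claim we use a standard double count. Suppose that a dictionary of $n\le M$ columns has w.h.p. a local minimum with at least $k$ nonzeros. Then w.h.p. half of all $n$-sets of columns contain the support of such a minimum. Each of these supports lies in at most a fraction $\binom nk/\binom Mk$ of the $n$-sets. Their number is therefore at least

$$\tfrac12\binom Mk\Big/\binom nk\ \ge\ \tfrac12(M/n)^k. \tag{9}$$

For small fixed $\gamma$, Theorem 1 allows $n=\lfloor N/(1-\gamma)\rfloor$ and $k=\lceil n(1-\gamma^{1+p/4})\rceil$. Dividing the left side of (9) by $\binom MN$ leaves a quantity with exponential growth rate $\gamma\log(\Lambda-1)+o(\gamma)$ in $N$. This rate is positive when $\Lambda>2$ and $\gamma$ is small. ■

**Two facts about random subspaces.** Let $K\subset\mathbb C^n$ be a uniformly distributed subspace of dimension $r$, with orthonormal basis matrix $U$ and projector $P=UU^*$.

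(F1) By Takagi's factorization, the real quadratic form $\operatorname{Re}\sum h_j^2$ on $K$ has eigenvalues $\pm\sigma_1,\dots,\pm\sigma_r$, where the $\sigma_j$ are the singular values of $U^TU$. This matrix is a corner of a matrix from the circular orthogonal ensemble. For $2r\le n$, the variables $x_j=\sigma_j^2$ have the real Jacobi density, proportional to $\prod_j(1-x_j)^{(n-2r-1)/2}\prod_{j<k}|x_j-x_k|$ [10].

If $r/n\to\gamma\in(0,\frac12)$, the empirical law of the $\pm\sigma_j$ therefore converges in probability [11] to the density

$$f_\gamma(x)=\frac{\sqrt{4\gamma(1-\gamma)-x^2}}{2\pi\gamma(1-x^2)},\qquad|x|\le2\sqrt{\gamma(1-\gamma)} .$$

Moreover, $\max\sigma_j\to2\sqrt{\gamma(1-\gamma)}$ in probability [12]. (Even $r$ suffices here, since $\max\sigma_j$ is monotone in $K$.) The density $f_\gamma$ is a rescaled Kesten–McKay law, and for $z$ to the right of its support

$$\int\frac{f_\gamma(x)\,dx}{z-x}=\frac{2(1-\gamma)}{(1-2\gamma)z+\sqrt{z^2-4\gamma(1-\gamma)}}. \tag{10}$$

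(F2) If $F(P)$ is $L$-Lipschitz in the Frobenius norm, then $\mathrm P(|F-\mathrm EF|>x)\le2e^{-cnx^2/L^2}$. This is concentration on the unitary group [13].

We set $s=\sqrt{1-p}$ and $\rho=p/(2-p)=(1-s^2)/(1+s^2)$. The edge $2\sqrt{\gamma(1-\gamma)}$ increases with $\gamma$ on $(0,\frac12)$, and it equals $\rho$ at

$$\gamma_*=\frac{(1-s)^2}{2(1+s^2)}=1-\frac1\beta. \tag{11}$$

**Proof of Theorem 2:** Fix $b$ with $\beta<b<\min(\beta+\varepsilon,2)$. Put $n=\lceil bN\rceil$, $r=n-N$ and $\gamma=1-1/b>\gamma_*$, so that $r/n\ge\gamma$. Let $m=\lceil\alpha n\rceil$, with $\alpha>0$ so small that $m/n\le\gamma^2/64$ and $n+m\le(\beta+\varepsilon)N$ for large $N$. Put $\eta=\alpha(1-p)\gamma/2$.

Consider a set $A$ of $n$ columns, and let $P$ project onto $K=\operatorname{Null}(\Phi_A)$. We show that two properties hold except with probability $e^{-cn^2}$:

(i) $\|P_{JJ}-(r/n)I\|_F\le\gamma\sqrt m/4$ for every $J\subset A$ of size $m$;

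(ii) for all phases $u_j$ and all weights $\omega_j\in[0,1]$ with $\sum_A\omega_j\ge\eta n$, the form (3) takes a negative value on $K$.

Each entry of $P-(r/n)I$ has second moment at most $1/n$. The norm in (i) thus has mean at most $m/\sqrt n\le\gamma\sqrt m/8$. Now (F2) and a union bound over $J$ give (i).

For (ii), regard $\mathbb C^n$ as $\mathbb R^{2n}$. Let $R$ be the reflection $h\mapsto(u_j^2\bar h_j)_j$, and let $\Omega$ multiply coordinate $j$ by $\omega_j$. The form (3) equals $-\frac{2-p}2\langle h,\Omega(R-\rho)h\rangle$. Define

$$W=(PRP-\rho)_+,\qquad F=\operatorname{tr}\left[\Omega(R-\rho)W\right],$$

where $(\cdot)_+$ is the positive part of a symmetric operator. Since $W$ is positive semidefinite with range in $K$, it suffices to show that $F>0$.

The law of $K$ is invariant under coordinatewise phase rotations and permutations. So $\mathrm EF$ does not depend on the phases, and it is linear and symmetric in the weights. For $\Omega=I$ we have $F=\operatorname{tr}W^2$. Hence

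$$\mathrm EF=\frac{\sum_j\omega_j}{n}\ \mathrm E\sum_j(\sigma_j-\rho)_+^2\ \ge\ c_0\eta n$$

for some $c_0>0$, by (F1) and $\gamma>\gamma_*$.

Taking the positive part is 1-Lipschitz in the Frobenius norm. Thus $F$ is $C\sqrt n$-Lipschitz in $P$, and (F2) gives $\mathrm P(F<c_0\eta n/2)\le e^{-cn^2}$. For the same reason, $F/n$ is $C$-Lipschitz in $(\omega,u)$ in the supremum norm. A union bound over a net of size $e^{Cn}$ proves (ii).

If $(\log M)/N$ is small enough, another union bound gives (i) and (ii) for all of the at most $M^n$ sets $A$. Neither property involves $t$.

Suppose now that a local minimum has at least $n+m$ nonzeros. Choose $n+m$ of them, numbered so that $\omega_1\ge\omega_2\ge\cdots$. Let $J=\{1,\dots,m\}$ and $J'=\{m+1,\dots,2m\}$.

First let $A$ consist of the chosen indices outside $J'$. By (i), the eigenvectors of $P_{JJ}$ with eigenvalue at least $\gamma/2$ span a space $E\subset\mathbb C^J$ of real dimension at least $3m/2$. Hence $E$ contains a $v\ne0$ with every $\bar u_jv_j$ real. Solve $P_{JJ}x=v$ in $E$, extend $x$ by zeros, and put $h=Px$. Then $h_J=v$ and $\|h\|^2\le(2/\gamma)\|v\|^2$. By Lemma 1,

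$$0\le Q_w(h)\le-(1-p)\,\omega_m\|v\|^2+(2/\gamma)\,\omega_{2m}\|v\|^2 .$$

It follows that $\omega_{2m}\ge\frac12(1-p)\gamma\,\omega_m$.

Next let $A$ consist of the chosen indices outside $J$. The weights $\omega_j/\omega_m$ on $A$ are at most one, and those on $J'$ alone sum to at least $\eta n$. By (ii), $Q_w$ is negative on some null vector, contradicting Lemma 1. ■

**Proof of Theorem 3:** Fix $b$ with $\max(1,\beta-\varepsilon)<b<\beta$. Put $n=\lceil bN\rceil$, $r=n-N$, $\gamma=1-1/b<\gamma_*$ and $t=ne_1$.

*Step 1: a model dictionary.* Let $\Pi$ project onto $\mathbf 1^\perp\subset\mathbb C^n$, and let $G$ be an $(N-1)\times n$ Gaussian matrix. Let $\Phi^\circ$ have first row $\mathbf 1^T$ and remaining rows $G\Pi$. Then $\Phi^\circ\mathbf 1=t$. Since $b>1$, the smallest singular value of $\Phi^\circ$ is at least $c\sqrt n$ w.h.p. Its null space $K$ is a uniform $r$-dimensional subspace of $\mathbf 1^\perp$. We claim that for some $\delta_0\in(0,1)$, w.h.p.

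$$d_p(\mathbf 1+h)\ge n+c\|h\|^2\quad\text{for all }h\in K\text{ with }\|h\|\le\delta_0\sqrt n. \tag{12}$$

Such an $h$ can have large entries, so a Taylor expansion alone is not enough.

For $h=x+\mathrm iy$ with $x,y$ real, let $Q(h)=\|y\|^2-s^2\|x\|^2$. We apply (F1) in a real orthonormal basis of $\mathbf 1^\perp$. The eigenvalues of $Q$ on $K$ are $\frac12(1+s^2)(\rho\pm\sigma_j)$, and w.h.p. they all exceed a constant $c_1>0$.

Take a $Q$-orthonormal basis $x^k+\mathrm iy^k$, $k\le2r$, of the real vector space $K$. Set $X=\sum_kx^k(x^k)^T$ and $Y=\sum_ky^k(y^k)^T$. These matrices do not depend on the basis and have norm at most $1/c_1$. For every index set $J$ and every $h\in K$,

$$\|x_J\|^2\le\|X_{JJ}\|\,Q(h),\qquad\|y_J\|^2\le\|Y_{JJ}\|\,Q(h). \tag{13}$$

We have $\operatorname{tr}Y-s^2\operatorname{tr}X=2r$, while $\operatorname{tr}X+\operatorname{tr}Y$ is the sum of the reciprocal eigenvalues of $Q$. Using (10) with $4\gamma(1-\gamma)<\rho^2$ and $1-2\gamma>\sqrt{1-\rho^2}$, we obtain

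$$\frac{(1+s^2)\operatorname{tr}X}n\le\frac{\operatorname{tr}X+\operatorname{tr}Y}n\longrightarrow\frac{4\gamma}{1+s^2}\int\frac{f_\gamma(x)\,dx}{\rho-x}<\frac{1-s^2}{s(1+s^2)} .$$

Let $\kappa=2s^2/(1-s^2)-s^2$ and $\theta=s^3/(1+s^2)^2$, both positive. With (11), it follows that w.h.p.

$$\frac{\operatorname{tr}Y+\kappa\operatorname{tr}X}n=\frac{2r}n+\frac{2s^2}{1-s^2}\cdot\frac{\operatorname{tr}X}n\le\frac{(1-s)^2}{1+s^2}+\frac{2s}{(1+s^2)^2}=1-2\theta. \tag{14}$$

Real orthogonal maps fixing $\mathbf 1$ preserve $Q$ and the law of $K$, and they act on $X$ and $Y$ by conjugation. By concentration on the sphere, a fixed real unit vector $v$ satisfies $v^TXv\le\operatorname{tr}X/(n-1)+\epsilon'$ except with probability $2e^{-c\epsilon'^2n}$, and likewise for $Y$. Apply this to $\epsilon'$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\alpha n\rfloor$. Together these have at most $(3e/(\alpha\epsilon'))^{\alpha n}$ points. Choosing $\epsilon'$ and then $\alpha$ small, we deduce from (14) that w.h.p.

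$$\|Y_{JJ}\|+\kappa\|X_{JJ}\|\le1-\theta\quad\text{whenever }|J|\le\alpha n. \tag{15}$$

Let $\tau$ be small and $\delta_0=\tau\sqrt\alpha$. For $h$ as in (12), the set $J=\{j:|h_j|>\tau\}$ has at most $\alpha n$ elements. Use (6) on $J$ and Taylor's formula elsewhere. The linear terms cancel because $\sum h_j=0$, so (13) and (15) give

$$\tfrac2p\left(d_p(\mathbf 1+h)-n\right)\ge Q(h)-\|y_J\|^2-\kappa\|x_J\|^2-C\tau\|h\|^2\ge(\theta c_1-C\tau)\|h\|^2 .$$

This proves (12).

*Step 2: nearby dictionaries.* Fix $0<\delta\le\delta_0$ with $(1-\delta^2)b>\beta-\varepsilon$. Suppose that $\|\Psi-\Phi^\circ\|\le\eta\sqrt n$ with $\eta$ small, and consider (1) with dictionary $\Psi$. We will use

$$|d_p(w)-d_p(w')|\le d_p(w-w')\le n\left(\|w-w'\|/\sqrt n\right)^p .$$

Since $\|\Psi\mathbf 1-t\|\le\eta n$, some feasible point lies within $C\eta\sqrt n$ of $\mathbf 1$. Its cost is at most $n+C\eta^pn$.

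Any feasible $w$ with $\|w-\mathbf 1\|=\delta\sqrt n$ has $\|\Phi^\circ(w-\mathbf 1)\|=\|(\Phi^\circ-\Psi)w\|\le2\eta n$. So $w-\mathbf 1$ is within $C\eta\sqrt n$ of $K$, and by (12) the cost of $w$ is at least $n+c\delta^2n-C\eta^pn$.

We fix $\eta$ so small that the second cost exceeds the first. The minimum of $d_p$ over feasible points with $\|w-\mathbf 1\|\le\delta\sqrt n$ is then attained in the interior. It is a local minimum with at most $\delta^2n$ zeros, so its diversity is at least $(\beta-\varepsilon)N$.

*Step 3: finding $\Psi$ inside a Gaussian dictionary.* We show that for some constant $q$, one can select $n$ out of $qn$ independent Gaussian columns so that w.h.p. they form a matrix within $\eta\sqrt n$ of a copy of $\Phi^\circ$.

Let $\ell=\lceil\eta^2n/20\rceil$. Let $g_1,\dots,g_{n+\ell}$ be standard Gaussian vectors in $\mathbb C^{N-1}$ conditioned to sum to zero. They can be generated in order by

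$$g_j=m_j+\sqrt{1-1/k_j}\;\xi_j,\qquad m_j=-\frac{g_1+\dots+g_{j-1}}{k_j},\qquad k_j=n+\ell-j+1,$$

with independent standard Gaussian $\xi_j$. The matrix $[g_1\cdots g_n]\Pi$ has the law of $G\Pi$, and we use it to form $\Phi^\circ$.

The entries of $g_1+\dots+g_n$ have variance at most $\ell$. So w.h.p., omitting $\Pi$ changes the matrix by at most $\sqrt{2\ell}\le\eta\sqrt n/3$ in norm. Replacing each $g_j$ by $m_j+\xi_j$ makes a further change whose mean squared Frobenius norm is at most $nN/\ell^2=O(1)$. It therefore suffices to approximate the columns $(1,m_j+\xi_j)$. The entries of $m_j$ have variance at most $1/\ell$, so w.h.p. $\|m_j\|\le7/\eta$ for all $j\le n$.

We construct the $\xi_j$ and the selected columns together. At step $j$, write $m_j=\|m_j\|v_j$ with $v_j$ a unit vector, and draw an independent standard complex Gaussian scalar $z_j$. Among $q$ fresh columns $(a,g)\in\mathbb C\times\mathbb C^{N-1}$, select the one for which $(a,v_j^*g)$ is closest to $(1,\|m_j\|+z_j)$. Call this distance $\Delta_j$, and set

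$$\xi_j=z_jv_j+(I-v_jv_j^*)g .$$

The selection ignores the components orthogonal to $v_j$, so $\xi_j$ is standard Gaussian and independent of the past. The selected column is at distance exactly $\Delta_j$ from $(1,m_j+\xi_j)$.

Each $\Delta_j$ is a distance to the nearest of $q$ Gaussian points in $\mathbb C^2$. Given the past, and uniformly over $\|m_j\|\le7/\eta$, its fourth moment is bounded and its second moment tends to zero as $q\to\infty$, by dominated convergence and Dini's theorem. Choose $q$ to make the second moment at most $\eta^2/18$. Chebyshev's inequality for martingales then gives $\sum_j\Delta_j^2\le\eta^2n/9$ w.h.p. Since the Frobenius norm dominates the operator norm, $\|\Psi-\Phi^\circ\|\le\eta\sqrt n$ w.h.p.

By Step 2 and Lemma 1, a dictionary of $qn$ columns has w.h.p. a local minimum of diversity at least $k=\lceil(\beta-\varepsilon)N\rceil$. Applying (9), with $qn$ in place of $n$, completes the proof. ■

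**Proof of Lemma 3:** The case $n=N$ is trivial, so let $r=n-N\ge1$. We count stationary points using the area formula and a moment map, a device familiar from random sparse polynomial systems [14].

Define $V\subset\mathbb C^n$ and $a$ for the given columns as in the proof of Theorem 1, and put $y_j=w_j|w_j|^{p-2}$. A stationary $w$ with full support is determined by its line $[w]$ in the projective space of $V$. It satisfies $[P_Vy]=[a]$, where $P_V$ projects onto $V$. Since $[a]$ is uniform, the expected number of such lines equals the mean absolute Jacobian of $[w]\mapsto[P_Vy]$ in the Fubini–Study metric. To evaluate this mean, draw $[w]$ uniformly from the lines of $\mathbb C^n$, and then draw $V$ uniformly among the subspaces containing it.

Let $x_j=\log|w_j|^2$, with $w$ scaled so that $x\in H=\{x:\sum x_j=0\}$. Define probability vectors $\mu_j\propto e^{x_j}$ and $\nu_j\propto e^{-(1-p)x_j}$. Let $\Sigma_\mu=\operatorname{diag}\mu-\mu\mu^T$, acting on $H$, and define $\Sigma_\nu$ likewise.

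In the coordinates $(x/2,\arg w)$ the metric is $\Sigma_\mu\oplus\Sigma_\mu$. Its pullback under $[w]\mapsto[y]$ is $(1-p)^2\Sigma_\nu\oplus\Sigma_\nu$. This map therefore expands $2r$-dimensional volume by at most the product of the $r$ largest eigenvalues of $\Sigma_\mu^{-1}\Sigma_\nu$, which is at most

$$(1-p)^{-r}\,\frac{\det(\Sigma_\mu+(1-p)\Sigma_\nu)}{\det\Sigma_\mu}. \tag{16}$$

The map $[y]\mapsto[P_Vy]$ expands lengths by at most $\|y\|/\|P_Vy\|$. Given $w$, we have $\|P_Vy\|^2/\|y\|^2=\chi+(1-\chi)Z\ge\max(\chi,Z)$. Here $Z$ has the $\mathrm{Beta}(r,N-1)$ law, whose density is at most $r2^nz^{r-1}$, and

$$\chi=\Big(\sum_j\sqrt{\mu_j\nu_j}\Big)^2\ge\left(1-\tfrac12\|\mu-\nu\|_1\right)^2 .$$

The conditional mean of $(\|y\|/\|P_Vy\|)^{2r}$ is thus at most $2^n(1+r\log(1/\chi))$.

Finally, $\mu$ is uniform on the probability simplex $\mathcal P$, and $d\mu=\det\Sigma_\mu\,dx$. The map $x\mapsto\xi=\mu-\nu$ has positive definite derivative $\Sigma_\mu+(1-p)\Sigma_\nu$, so it is injective. Changing variables from $\mu$ to $\xi$ absorbs the determinant ratio in (16). The image lies in $\mathcal P-\mathcal P=\{\xi\in H:\|\xi\|_1\le2\}$, whose volume is at most $4^n$ times that of $\mathcal P$ [15]. The mean of $-2\log(1-\|\xi\|_1/2)$ over this set is at most $2n$. The expected count is therefore at most $(1-p)^{-r}8^n(1+2rn)$. ■

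**Proof of Corollary 2:** Here $\log\binom MN\sim N\log(M/N)$. For fixed $b>0$, Lemma 3 bounds the expected number of local minima of diversity at most $bN$ by

$$\sum_{n\le bN}\binom MnC^n=\binom MN^{b+o(1)} .$$

Taking $b=\beta+\varepsilon/2$ and using Markov's inequality and Theorem 2 gives the upper bound in (5). Theorem 3 gives $\mathcal S\ge\binom MN^{\beta-\varepsilon/4-o(1)}$ w.h.p., and hence the lower bound. Comparing this with the case $b=\beta-\varepsilon$ bounds the fraction of minima with low diversity. The upper limit on diversity is Theorem 2. ■
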